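\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{indentfirst}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\pa}[1]{\left( #1 \right)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cqfd}{\hfill$\square$}

\title{A short proof of the asymptotic efficiency of stochastic Newton estimates of the geometric median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The geometric median of a data stream can be estimated with the stochastic Newton algorithm of Godichon-Baggioni and Lu. Its rates of convergence and its asymptotic normality were deduced from general theorems on Newton type methods. We give a short direct proof, in which the error is shown to be an empirical mean of independent bounded vectors, up to a negligible term. The classical limit theorems for such means then conclude. The proof needs inverse moments of order $2$ rather than $6$, and it improves the almost sure rate of the squared error from $(\ln n)/n$ to $(\ln\ln n)/n$. The weighted averaged algorithm is also covered.
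\end{abstract}

\section{Introduction}

When observations are too numerous to be screened for outliers, the geometric median \cite{haldane,kemperman} is a safer measure of location than the mean. It can be computed by Weiszfeld's iteration \cite{weiszfeld} if the sample is stored, and by an averaged stochastic gradient algorithm \cite{ccz} if it is not. For ill-conditioned problems, Godichon-Baggioni and Lu \cite{gl} designed a stochastic Newton algorithm whose Hessian estimate is a sum of rank-one matrices built from finite differences. Their main theorem gives almost sure rates for the estimates of the median and of the Hessian, together with a central limit theorem.

The proof in \cite{gl} checks the hypotheses of three theorems of Boyer and Godichon-Baggioni \cite{bg}, which extend the study of logistic regression by Bercu, Godichon and Portier \cite{bgp}. Another route to asymptotic normality is the theorem of Leluc and Portier \cite{lp} on conditioned gradient algorithms. Recent work on stochastic Newton methods, such as \cite{gps}, still rests on \cite{bg} and \cite{lp}.

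In this paper, we prove the theorem without these results and without the lemmas of \cite{gl}. There are three simplifications. First, a global Taylor bound for $x\mapsto x/\norm{x}$ yields one expansion of the Hessian estimate, from which its eigenvalue bounds, its consistency and its rate are all read off. Second, the descent inequality that gives consistency also gives a preliminary rate, once it is multiplied by $n+1$. Third, with this rate the recursion telescopes into a sum of i.i.d.\ vectors, so that the final rate and the asymptotic normality come together.

Several ingredients are borrowed. The consistency argument and the telescoping identity can be found in \cite[Sections 6.2 and 6.3]{bgp}. Applying the Robbins--Siegmund theorem to a time-weighted Lyapunov function is a known device for gradient methods, see \cite{ly}. Studying a recursive estimate through its asymptotic linearity is the approach of Sharia \cite{sharia}.

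Section \ref{sec:framework} contains the assumptions and the classical tools that we use. The algorithms and the theorems are stated in Section \ref{sec:algos}, which ends with a comparison with earlier proofs. Section \ref{sec:proofs} contains the proofs.

\section{Framework}\label{sec:framework}

\subsection{General framework}

We write $\norm{\cdot}$ for the Euclidean norm and for the associated operator norm. For $x\in\R^p\setminus\{0\}$, let
\[
u(x)=\frac{x}{\norm{x}},\qquad Q(x)=\frac{1}{\norm{x}}\pa{I_p-u(x)u(x)^T},
\]
and let $u(0)=0$. Given a random vector $X$ of $\R^p$, set $g(X,h)=\norm{X-h}-\norm{X}$, whose gradient in $h$ is $\nabla g(X,h)=u(h-X)$, and $G(h)=\E[g(X,h)]$. We work under two assumptions.
\begin{itemize}
\item \textbf{Assumption 1.} There is $L>0$ such that $\E\big[\norm{X-h}^{-2}\big]\le L^2$ for every $h\in\R^p$.
\item \textbf{Assumption 2.} No straight line contains $X$ almost surely.
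\end{itemize}
We check in Section \ref{sec:G} that $G$ then has a unique minimizer $m$, the geometric median, and that $H=\nabla^2G(m)$ is positive definite. We set $\Sigma=\E[\nabla g(X,m)\nabla g(X,m)^T]$.

\begin{remark}
The hypothesis of \cite{gl} is $\sup_h\E[\norm{X-h}^{-6}]\le C_6$, which implies Assumption 1 with $L=C_6^{1/6}$. Integrating in $h$ over a ball shows that it requires $p\ge7$, whereas Assumption 1 holds for every bounded density when $p\ge3$. Integrating over a segment shows that Assumption 2 is in fact a consequence of Assumption 1.
\end{remark}

\subsection{Some classical tools}\label{sec:tools}

Asymptotic relations between random quantities are understood almost surely. The constants in $\bigO(\cdot)$, and the rank from which a property holds ``eventually'', may be random. We use two standard facts about sequences adapted to a filtration $(\F_n)$.

\paragraph{(RS) Robbins--Siegmund theorem \cite{rs}.} \emph{Let $T_n,a_n,b_n$ be nonnegative and adapted, with $T_n$ integrable. Suppose that, almost surely, $\sum a_n<\infty$ and $\E[T_{n+1}|\F_n]\le T_n+a_n-b_n$ eventually. Then, almost surely, $T_n$ has a finite limit and $\sum b_n<\infty$.}

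The usual statement asks for the inequality at every $n$. To reduce to it, replace $a_n$ by the positive part of $\E[T_{n+1}|\F_n]-T_n+b_n$.

\paragraph{(LLN) Law of large numbers for martingales.} \emph{Let $Y_k$ be adapted square integrable vectors or matrices with $\E[\norm{Y_k}^2|\F_{k-1}]=\bigO(k^{-2s})$ a.s., where $0\le s<1/2$. Then}
\[
\sum_{k=1}^n\pa{Y_k-\E[Y_k|\F_{k-1}]}=o\big(n^{1/2-s}\ln n\big)\quad a.s.
\]
This is \cite[Theorem 2.18]{hh}, applied to each coordinate with the norming sequence $n^{1/2-s}\ln(n+1)$.

\medskip
We also use the central limit theorem and the law of the iterated logarithm for bounded centered i.i.d.\ vectors. By the latter, their partial sums are $\bigO(\sqrt{n\ln\ln n})$ a.s.

\section{Stochastic Newton methods}\label{sec:algos}

Let $X_1,X_2,\dots$ be copies of $X$ and let $Z_1,Z_2,\dots$ be standard Gaussian vectors of $\R^p$. All these vectors are mutually independent and independent of the starting points, which are bounded. The vectors
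\[
\xi_k=u(X_k-m)
\]
are i.i.d.\ and bounded, with mean $-\nabla G(m)=0$ and covariance $\Sigma$.

\subsection{Stochastic Newton algorithm}

\subsubsection{Definition of the algorithm}

Fix a symmetric positive definite matrix $H_0$, $c_\beta>0$ and $0<\beta<1/2$. Put $\alpha_k=1/(k\ln(k+1))$ and $\tilde\beta_k=c_\beta k^{-\beta}$. The algorithm of \cite{gl} is
\begin{align}
m_{n+1}&=m_n+\frac1{n+1}\widetilde H_n^{-1}u(X_{n+1}-m_n),\label{eq:SN}\\
\widetilde H_n&=\frac1{n+1}\pa{H_0+\sum_{k=1}^n\frac{\norm{X_k-m_{k-1}}}{\alpha_k^2}\phi_k\phi_k^T+\sum_{k=1}^n\tilde\beta_kZ_kZ_k^T},\label{eq:Hn}
\end{align}
where $\phi_k=\nabla g(X_k,m_{k-1}+\alpha_kZ_k)-\nabla g(X_k,m_{k-1})$.

\subsubsection{Convergence results}

The main theorem identifies the leading term of each of the two errors.

\begin{theorem}\label{thm:SN}
Under Assumptions 1 and 2, the estimates \eqref{eq:SN} and \eqref{eq:Hn} satisfy, almost surely,
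\begin{equation}\label{eq:main}
m_n-m=\frac1n\sum_{k=1}^nH^{-1}\xi_k+\bigO\pa{\frac{\ln n}{n^{1/2+\beta}}}
\qquad\text{and}\qquad
n^\beta\big(\widetilde H_n-H\big)\longrightarrow\frac{c_\beta}{1-\beta}I_p .
\end{equation}
In particular, $m_n\to m$ almost surely,
\[
\norm{m_n-m}^2=\bigO\pa{\frac{\ln\ln n}{n}}\ a.s.,\qquad
\big\|\widetilde H_n-H\big\|^2=\bigO\pa{\frac1{n^{2\beta}}}\ a.s.,
\]
and
\[
\sqrt n\,(m_n-m)\xrightarrow[n\to+\infty]{\mathcal L}\mathcal N\pa{0,H^{-1}\Sigma H^{-1}}.
\]
\end{theorem}

The proof occupies Section \ref{sec:proofSN}. This statement contains Theorem 1 of \cite{gl}, where the two rates are $\bigO((\ln n)/n)$ and $\bigO(\max\{(\ln n)^{1+\delta}/n,\,c_\beta n^{-2\beta}\})$ for all $\delta>0$.

\subsection{Weighted averaged stochastic Newton algorithm}

\subsubsection{Definition of the algorithm}

Let $\gamma_n=c_\gamma(n+c_\gamma')^{-\gamma}$ with $c_\gamma>0$, $c'_\gamma\ge0$ and $1/2<\gamma<1$. For $\omega\ge0$, let $\ell_n=(\ln(n+1))^\omega$, with $0^0=1$, and $\tau_n=\ell_n/\sum_{k=0}^n\ell_k$ for $n\ge1$. The second algorithm of \cite{gl} is
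\begin{equation}\label{eq:WASN}
\hat m_{n+1}=\hat m_n+\gamma_{n+1}\widetilde H_{n,\tau}^{-1}u(X_{n+1}-\hat m_n),\qquad
m_{n+1,\tau}=(1-\tau_{n+1})m_{n,\tau}+\tau_{n+1}\hat m_{n+1}.
\end{equation}
Here $\widetilde H_{n,\tau}$ is given by \eqref{eq:Hn} with $m_{k-1,\tau}$ in place of $m_{k-1}$, including in $\phi_k$, and with $0<\beta<\gamma-1/2$.

\begin{remark}
Section 3.2.1 of \cite{gl} prints $\tilde\beta_n=c_\beta/n^{1-\beta}$ for this algorithm. Both the proof there (see its Remark 5.1) and the stated Hessian rate correspond to $\tilde\beta_n=c_\beta/n^{\beta}$, which is the only choice we consider.
\end{remark}

\subsubsection{Convergence results}

The averaged estimate has the same leading term as $m_n$.

\begin{theorem}\label{thm:WASN}
Under Assumptions 1 and 2, almost surely, $\norm{\hat m_n-m}^2=\bigO(n^{-\gamma}\ln n)$,
\[
m_{n,\tau}-m=\frac1n\sum_{k=1}^nH^{-1}\xi_k+o\pa{\frac1{\sqrt n}}
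\qquad\text{and}\qquad
n^\beta\big(\widetilde H_{n,\tau}-H\big)\longrightarrow\frac{c_\beta}{1-\beta}I_p .
\]
In particular, $\norm{m_{n,\tau}-m}^2=\bigO((\ln\ln n)/n)$ a.s., and $\sqrt n\,(m_{n,\tau}-m)$ converges in law to $\mathcal N(0,H^{-1}\Sigma H^{-1})$.
\end{theorem}

This contains Theorem 2 of \cite{gl}. The additional steps it needs are in Section \ref{sec:proofWASN}.

\subsection{Comparison of the proofs}

In \cite{gl}, the smallest eigenvalue, the largest eigenvalue, the limit and the rate of $\widetilde H_n$ are studied in turn. The finite differences are written as integrals of the singular matrix $Q$ along segments, and three resulting sums are each bounded in conditional mean and variance. This is where the sixth moment enters. Lemma \ref{lem:hessian} below replaces all these steps and uses (LLN) once.

The rate and the limit law of $m_n$ are imported in \cite{gl} from \cite{bg}. In the direct argument of \cite{bgp} for logistic regression, the rate requires the limit of a martingale bracket and the solution of an auxiliary recursion for the Ces\`aro means of the errors. The proof of normality in \cite{lp} uses an auxiliary linear algorithm, a Lyapunov equation and the martingale central limit theorem, and it leaves the almost sure rates to be proved separately. Sections \ref{sec:rate} and \ref{sec:linear} need none of these.

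\section{Proofs}\label{sec:proofs}

The first three steps are the same for both algorithms, so we use common notation. Let $(\theta_n,h_n,A_n)$ stand for $(m_n,m_n,\widetilde H_n)$, in which case we put $\gamma_n=1/n$ and $\gamma=1$, or for $(\hat m_n,m_{n,\tau},\widetilde H_{n,\tau})$. In both cases $0<\beta<\gamma-1/2$ and
\[
\theta_{n+1}=\theta_n+\gamma_{n+1}A_n^{-1}U_{n+1},\qquad\text{where } U_{n+1}=u(X_{n+1}-\theta_n).
\]
Let $e_n=\theta_n-m$, and let $\F_n$ be generated by the starting points and $(X_k,Z_k)_{k\le n}$. Since $A_n\succeq H_0/(n+1)$, the variables $A_n^{-1}$ and $\theta_n$ are bounded for each fixed $n$. This provides the integrability needed below.

\subsection{Proof of Theorem \ref{thm:SN}}\label{sec:proofSN}

\subsubsection{Regularity of the function to minimize}\label{sec:G}

The first two bounds of the next lemma are classical. What matters in the third is that $w$ is arbitrary, so the segment from $x$ to $x+w$ may come close to the singularity.

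\begin{lemma}\label{lem:taylor}
For all $x\ne0$ and all $w$ in $\R^p$,
\begin{gather}
0\le\norm{x+w}-\norm x-\langle u(x),w\rangle\le\frac{\norm w^2}{2\norm x},\label{eq:t1}\\
\norm{u(x+w)-u(x)}\le\frac{2\norm w}{\norm x},\qquad
\norm{u(x+w)-u(x)-Q(x)w}\le\frac{3\norm w^2}{\norm x^2}.\label{eq:t2}
\end{gather}
\end{lemma}

\noindent\textit{Proof.} By homogeneity, assume $\norm x=1$, and let $y=x+w$. Then \eqref{eq:t1} reads $\langle x,y\rangle\le\norm y\le(1+\norm y^2)/2$. Since $\norm y u(y)=y$,
\begin{align*}
u(y)-x&=w+(1-\norm y)u(y),\\
u(y)-x-Q(x)w&=(1-\norm y)(u(y)-x)-\pa{\norm y-1-\langle x,w\rangle}x .
\end{align*}
As $|1-\norm y|\le\norm w$, the first vector has norm at most $2\norm w$. By \eqref{eq:t1}, the second then has norm at most $2\norm w^2+\norm w^2/2$.\cqfd

\medskip
Take $x=h-X$, which is a.s.\ nonzero, and integrate using Assumption 1. We find that $G$ is twice differentiable, with $\nabla G(h)=\E[u(h-X)]$ and $\nabla^2G(h)=\E[Q(h-X)]$, that $0\preceq\nabla^2G(h)\preceq LI_p$, and that
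\begin{gather}
G(h+w)\le G(h)+\langle\nabla G(h),w\rangle+\tfrac L2\norm w^2,\label{eq:G1}\\
\norm{r(h,w)}\le3L^2\norm w^2,\quad\text{where } r(h,w)=\nabla G(h+w)-\nabla G(h)-\nabla^2G(h)w.\label{eq:G2}
\end{gather}
The Hessian is $18L^2$-Lipschitz, as one sees by taking $\norm z=\norm w$ in the identity
\[
\pa{\nabla^2G(h+w)-\nabla^2G(h)}z=r(h,w+z)-r(h,w)-r(h+w,z).
\]
It is positive definite by Assumption 2, because for $z\ne0$ the quantity $z^TQ(h-X)z$ vanishes only if $X\in h+\R z$. Finally, $G(h)/\norm h\to1$ as $\norm h\to\infty$, by dominated convergence. Hence $G$ is coercive and strictly convex, and its minimizer $m$ is the only zero of $\nabla G$.

\subsubsection{Expansion of the Hessian estimator}

The next lemma uses nothing about the points $h_k$ except that they are adapted.

\begin{lemma}\label{lem:hessian}
Almost surely,
\[
A_n=\frac1n\sum_{k=0}^{n-1}\nabla^2G(h_k)+\frac{c_\beta}{(1-\beta)n^\beta}I_p+\bigO\pa{\frac{\ln n}{\sqrt n}}.
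\]
\end{lemma}

\noindent\textit{Proof.} Let $x_k=h_{k-1}-X_k$ and
\[
v_k=\norm{x_k}^{1/2}\,\frac{u(x_k+\alpha_kZ_k)-u(x_k)}{\alpha_k},\qquad
\bar v_k=\norm{x_k}^{1/2}Q(x_k)Z_k,\qquad
D_k=v_kv_k^T+\tilde\beta_kZ_kZ_k^T,
\]
so that $(n+1)A_n=H_0+\sum_{k=1}^nD_k$. By \eqref{eq:t2},
\[
\norm{v_kv_k^T-\bar v_k\bar v_k^T}\le\pa{\norm{v_k}+\norm{\bar v_k}}\norm{v_k-\bar v_k}
\le\frac{3\norm{Z_k}}{\norm{x_k}^{1/2}}\cdot\frac{3\alpha_k\norm{Z_k}^2}{\norm{x_k}^{3/2}}
=\frac{9\alpha_k\norm{Z_k}^3}{\norm{x_k}^2}.
\]
As noted in \cite{gl}, $\norm xQ(x)^2=Q(x)$. Integrating in $Z_k$ and then in $X_k$ thus gives $\E[\bar v_k\bar v_k^T|\F_{k-1}]=\nabla^2G(h_{k-1})$, and by Assumption 1,
\[
\E[D_k|\F_{k-1}]=\nabla^2G(h_{k-1})+\tilde\beta_kI_p+\bigO(\alpha_k).
\]
Moreover, \eqref{eq:t2} gives $\norm{D_k}\le(4\norm{x_k}^{-1}+c_\beta)\norm{Z_k}^2$, so that
\begin{equation}\label{eq:D}
\E\big[\norm{D_k}^2\big|\F_{k-1}\big]\le(4L+c_\beta)^2\,\E\big[\norm{Z_1}^4\big].
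\end{equation}
Apply (LLN) with $s=0$. The lemma follows, since $\sum_{k\le n}\alpha_k=\bigO(\ln n)$ and $\sum_{k\le n}k^{-\beta}=n^{1-\beta}/(1-\beta)+\bigO(1)$.\cqfd

\medskip
The remainder in Lemma \ref{lem:hessian} is $o(n^{-\beta})$ because $\beta<1/2$. Since $\nabla^2G$ is nonnegative, bounded and Lipschitz, we obtain, almost surely:
\begin{itemize}
\item[(a)] $\norm{A_n}=\bigO(1)$ and $\norm{A_n^{-1}}=\bigO(n^\beta)$;
\item[(b)] if $h_n\to m$, then $A_n\to H$;
\item[(c)] if $\norm{h_n-m}=\bigO(n^{-1/2}\ln n)$, then $n^\beta(A_n-H)\to\frac{c_\beta}{1-\beta}I_p$.
\end{itemize}

\subsubsection{Consistency}

Let $V_n=G(\theta_n)-G(m)$ and $q_n=\nabla G(\theta_n)^TA_n^{-1}\nabla G(\theta_n)$. By \eqref{eq:G1} and $\norm{U_{n+1}}\le1$,
\begin{equation}\label{eq:path}
V_{n+1}\le V_n+\gamma_{n+1}\big\langle A_n^{-1}\nabla G(\theta_n),U_{n+1}\big\rangle+\tfrac L2\gamma_{n+1}^2\norm{A_n^{-1}}^2 .
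\end{equation}
As $\E[U_{n+1}|\F_n]=-\nabla G(\theta_n)$, this gives the descent inequality
\begin{equation}\label{eq:descent}
\E[V_{n+1}|\F_n]\le V_n-\gamma_{n+1}q_n+\tfrac L2\gamma_{n+1}^2\norm{A_n^{-1}}^2 .
\end{equation}
By (a), the last term is $\bigO(n^{2\beta-2\gamma})$, hence summable. By (RS), $V_n$ converges and $\sum\gamma_{n+1}q_n<\infty$. The first fact shows that $(\theta_n)$ is bounded. The second shows that $\liminf\norm{\nabla G(\theta_n)}=0$, because $\sum\gamma_n=\infty$ and $\norm{A_n}=\bigO(1)$. A subsequence of $(\theta_n)$ therefore tends to $m$, so the limit of $V_n$ is $0$, and $\theta_n\to m$.

It follows that $h_n\to m$ (by Toeplitz's lemma in the averaged case), and $A_n\to H$ by (b). Taylor's formula at $m$ now gives $V_n=\frac12e_n^THe_n+o(\norm{e_n}^2)$ and $q_n=e_n^THe_n+o(\norm{e_n}^2)$. Hence
\begin{equation}\label{eq:two}
\norm{e_n}^2=\bigO(V_n)\qquad\text{and}\qquad q_n=(2+o(1))V_n .
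\end{equation}

\subsubsection{Preliminary rate and rate of the Hessian estimator}\label{sec:rate}

For the rest of the proof of Theorem \ref{thm:SN}, $\theta_n=h_n=m_n$ and $\gamma_n=1/n$. By \eqref{eq:two}, $q_n\ge V_n$ eventually. Multiplying \eqref{eq:descent} by $n+1$, we get
\[
\E[(n+1)V_{n+1}|\F_n]\le nV_n+\frac{L\norm{A_n^{-1}}^2}{2(n+1)}\qquad\text{eventually}.
\]
Since $A_n^{-1}$ converges and $\sum1/(n\ln^2n)<\infty$, (RS) applies to $T_n=nV_n/\ln^2n$, $n\ge2$. This sequence is therefore bounded, and
\begin{equation}\label{eq:crude}
\norm{e_n}=\bigO\big(n^{-1/2}\ln n\big).
\end{equation}
Now (c) gives the second half of \eqref{eq:main}. In particular, $A_n^{-1}-H^{-1}=\bigO(n^{-\beta})$.

\subsubsection{Final rate and asymptotic efficiency}\label{sec:linear}

Let $\varepsilon_{k+1}=e_k+H^{-1}(U_{k+1}-\xi_{k+1})$. Its conditional mean given $\F_k$ is $-H^{-1}r(m,e_k)$, and $\E[\norm{U_{k+1}-\xi_{k+1}}^2|\F_k]\le4L^2\norm{e_k}^2$ by \eqref{eq:t2}. With \eqref{eq:G2}, we obtain two bounds that are valid for either algorithm:
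\begin{equation}\label{eq:eps}
\E[\varepsilon_{k+1}|\F_k]=\bigO\big(\norm{e_k}^2\big),\qquad
\E\big[\norm{\varepsilon_{k+1}}^2\big|\F_k\big]=\bigO\big(\norm{e_k}^2\big).
\end{equation}
The recursion \eqref{eq:SN} can be written
\begin{equation}\label{eq:telescope}
(k+1)e_{k+1}-ke_k=e_k+A_k^{-1}U_{k+1}=H^{-1}\xi_{k+1}+\rho_{k+1},
\end{equation}
where $\rho_{k+1}=\varepsilon_{k+1}+(A_k^{-1}-H^{-1})U_{k+1}$. By \eqref{eq:crude}, \eqref{eq:eps} and $\norm{\nabla G(\theta_k)}\le L\norm{e_k}$,
\[
\E[\rho_{k+1}|\F_k]=\bigO\big(\norm{e_k}^2+k^{-\beta}\norm{e_k}\big)=\bigO\big(k^{-1/2-\beta}\ln k\big),\qquad
\E\big[\norm{\rho_{k+1}}^2\big|\F_k\big]=\bigO\big(k^{-2\beta}\big).
\]
By (LLN) with $s=\beta$, we get $\sum_{k=1}^n\rho_k=\bigO(n^{1/2-\beta}\ln n)$. Summing \eqref{eq:telescope} over $0\le k<n$ yields
\[
n(m_n-m)=\sum_{k=1}^nH^{-1}\xi_k+\bigO\big(n^{1/2-\beta}\ln n\big),
\]
which is the first half of \eqref{eq:main}. The remainder is $o(\sqrt n)$ almost surely. The law of the iterated logarithm and the central limit theorem for the i.i.d.\ vectors $H^{-1}\xi_k$, whose covariance is $H^{-1}\Sigma H^{-1}$, give the remaining claims.\cqfd

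\subsection{Proof of Theorem \ref{thm:WASN}}\label{sec:proofWASN}

Now $\theta_n=\hat m_n$ and $h_n=m_{n,\tau}$. Everything up to \eqref{eq:two} is available, and so is \eqref{eq:eps}.

\subsubsection{Rate of the non-averaged estimates}

We exponentiate \eqref{eq:path}, in the manner of drift analysis \cite{hajek}. Recall Hoeffding's lemma \cite{hoeffding}: if $|Y|\le c$, then $\ln\E[\exp(\lambda Y)]\le\lambda\E[Y]+\lambda^2c^2/2$. The inner product in \eqref{eq:path} has conditional mean $-q_n$, and its square is at most $\norm{A_n^{-1}}q_n$. With $R_n=V_n/\gamma_n$ and $\lambda=1/(2\norm{H^{-1}})$, it follows that
\[
\frac1\lambda\ln\E[\exp(\lambda R_{n+1})|\F_n]\le R_n+\pa{\gamma_{n+1}^{-1}-\gamma_n^{-1}}V_n-\pa{1-\tfrac\lambda2\norm{A_n^{-1}}}q_n+\tfrac L2\gamma_{n+1}\norm{A_n^{-1}}^2 .
\]
The coefficient of $V_n$ tends to $0$ and that of $q_n$ tends to $-3/4$. By \eqref{eq:two}, the right-hand side is eventually at most $R_n-V_n+K\gamma_n=(1-\gamma_n)R_n+\gamma_nK$, where $K=L\norm{H^{-1}}^2$. By convexity of the exponential,
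\[
\E[\exp(\lambda R_{n+1})|\F_n]\le\exp(\lambda R_n)+\gamma_n\exp(\lambda K)\qquad\text{eventually}.
\]
Since $\sum\gamma_n/n<\infty$, (RS) shows that $\exp(\lambda R_n)/n$ is bounded. Thus $R_n=\bigO(\ln n)$ and
\begin{equation}\label{eq:hat}
\norm{e_n}^2=\bigO\big(n^{-\gamma}\ln n\big).
\end{equation}

\subsubsection{Averaging and asymptotic efficiency}

\paragraph{Uniform weights.} We use the summation by parts that is standard in Polyak--Juditsky averaging \cite{pj}; see \cite[Lemma 3.1]{ah} for its form with varying matrices. Fix $\eta$ with $\max\{\gamma/2,1-\gamma\}<\eta<1/2$, so that $\eta>1/4$. By definition of $\varepsilon_{k+1}$,
\[
e_k=H^{-1}\xi_{k+1}+\varepsilon_{k+1}-H^{-1}U_{k+1}.
\]
By \eqref{eq:eps}, \eqref{eq:hat} and (LLN) with $s=1/4$, we have $\sum_{k=1}^n\varepsilon_{k+1}=\bigO(n^\eta)$. Next, $U_{k+1}=B_k(e_{k+1}-e_k)$ with $B_k=A_k/\gamma_{k+1}$, whence
\[
\sum_{k=1}^nU_{k+1}=B_ne_{n+1}-B_0e_1-\sum_{k=1}^n(B_k-B_{k-1})e_k .
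\]
The boundary terms are $\bigO(n^\eta)$ by \eqref{eq:hat}. Since $A_k-A_{k-1}=(D_k-A_{k-1})/(k+1)$, we have $\norm{B_k-B_{k-1}}=\bigO(k^{\gamma-1}(1+\norm{D_k}))$. The norm of the last sum is therefore at most
\[
\bigO(n^\eta)\sum_{k\ge1}k^{\gamma/2-\eta-1}\sqrt{\ln(k+1)}\,(1+\norm{D_k}).
\]
This series has finite expectation by \eqref{eq:D}, so it is a.s.\ finite. As the $\xi_k$ are bounded, we conclude that
\begin{equation}\label{eq:S}
S_n:=\sum_{k=1}^ne_k=\sum_{k=1}^nH^{-1}\xi_k+\bigO(n^\eta),\qquad\text{and in particular}\quad S_n=o(\sqrt n\ln n).
\end{equation}

\paragraph{Logarithmic weights.} For $1\le k<n$, the mean value theorem gives $0\le\ell_{k+1}-\ell_k\le\omega\ell_n/(k\ln(k+1))$. Summing by parts,
\begin{align*}
\sum_{k=1}^n\ell_ke_k&=\ell_nS_n-\sum_{k=1}^{n-1}(\ell_{k+1}-\ell_k)S_k=\ell_n\pa{S_n+o(\sqrt n)},\\
\sum_{k=1}^n\ell_k&=n\ell_n-\sum_{k=1}^{n-1}(\ell_{k+1}-\ell_k)k=n\ell_n\pa{1+\bigO(1/\ln n)}.
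\end{align*}
By \eqref{eq:WASN} and $S_n=o(\sqrt n\ln n)$, it follows that
\[
m_{n,\tau}-m=\frac{\ell_0(m_{0,\tau}-m)+\sum_{k=1}^n\ell_ke_k}{\sum_{k=0}^n\ell_k}=\frac{S_n}{n}+o\pa{\frac1{\sqrt n}}.
\]
With \eqref{eq:S}, this is the announced expansion. The rate and the limit law of $m_{n,\tau}$ follow from the i.i.d.\ limit theorems, and (c) then gives the limit of $n^\beta(\widetilde H_{n,\tau}-H)$.\cqfd

\end{document}
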